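\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bI}{\mathbb{I}}
\newcommand{\sD}{\mathscr{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\rO}{\mathrm{O}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\mean}{\mathrm{mean}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Reg}{\mathrm{Regret}}
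\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Only the Mean Can Be Learned Model-Free:\\ Space and Regret in Risk-sensitive Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much memory is needed to learn a risk-sensitive policy in a tabular Markov decision process with $S$ states, $A$ actions and horizon $H$, over $K$ episodes. For the expected return, Q-learning has polynomial regret and stores $\tilde{\cO}(SAH)$ bits. We prove that the mean is the only risk measure for which this is possible.

For every other monotone, translation-invariant and distribution-invariant risk measure, an algorithm with regret $\poly(S,A,H)K^{1-a}$ needs $\Omega(S^2AH)$ bits on large instances. This is the size of the transition model. No convexity or continuity is assumed. Conversely, if such an algorithm exists at all, then $\tilde{\cO}(S^2AH)$ bits suffice.

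We also determine what is lost below the model size. For each of these learnable risk measures, every algorithm with $M$ bits has regret at least $(SH/M)^2K/\poly(H)$. An algorithm with a compressed representation matches this rate for smooth optimized certainty equivalents and large $K$, up to $\poly(H)$ and logarithmic factors.
\end{abstract}

\section{Introduction}
Reinforcement learning (RL) algorithms come in two kinds. A model-based algorithm estimates the transition kernel, which has $S^2AH$ entries in a tabular episodic problem. A model-free algorithm uses asymptotically less space, typically a few numbers for each step, state and action \citep{strehl2006,jin2018}. When the objective is the expected return, the model is dispensable, since Q-learning has regret $\poly(S,A,H)\sqrt K$ up to logarithms.

In risk-sensitive RL (RSRL) the expectation is replaced by a risk measure of the return, and the known guarantees fall into two groups. For the entropic risk measure (EntRM) with parameter $\beta$, \citet{liang2022} show that two atoms per state-action pair carry all that distributional dynamic programming needs, and \citet{fei2021} give a Q-learning algorithm. The regret, however, is exponential in $|\beta|H$. For the conditional value at risk (CVaR) and its relatives the regret is polynomial. Those algorithms store a model, or add the accumulated reward to the state.

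\citet{liang2022} ask whether distributional RL can combine low regret with low computational cost in RSRL, and whether their framework extends to other risk measures. The two groups of results suggest a sharp form of these questions:
\begin{center}
\textit{Can any risk measure other than the mean be learned with polynomial regret\\ in less space than a model?}
\end{center}
We show that none can. For every risk measure other than the mean, either polynomial regret is impossible, or it requires as many bits as the transition kernel has entries.

The proof has three steps. First, a risk measure that can be learned from polynomially many episodes must be insensitive to very rare events. Second, an insensitive risk measure other than the mean must value some gamble differently at different levels of accumulated reward, because a constant attitude to risk would compound into exponential sensitivity. Third, one further decision amplifies this dependence into an arbitrary one. A good policy then has to encode $\Omega(S)$ bits for each step, state and action.

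\subsection{Related Work}
The definition of model-free learning by space is due to \citet{strehl2006}, and \citet{jin2018} prove the regret bound for Q-learning. Separations between model-based and model-free methods are known with function approximation \citep{sun2019} and for particular algorithms in linear control \citep{tu2019}. \citet{richens2025} recover a world model from an agent that solves a rich family of goals. Our separation is tabular, concerns one fixed objective, and restricts the algorithm only through its number of bits.

Regret bounds for EntRM are given by \citet{fei2020,fei2021} and \citet{liang2022}, and sample complexity bounds by \citet{essakine2026}. Polynomial bounds for CVaR and related static risk measures are given by \citet{bastani2022}, \citet{wang2023,wang2024} and \citet{chen2026}. The lower bounds in this literature are statistical, and we know of none on space.

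On the planning side, \citet{kupper2009} characterize EntRM by time consistency. \citet{rowland2019} study the statistics that are closed under Bellman evaluation. \citet{marthe2023} show that, among Wasserstein-continuous objectives, greedy distributional dynamic programming is exact only for EntRM and the mean. These results concern exact recursions of a prescribed form. They leave room for approximate representations and for other algorithms, both of which our lower bound covers.

The proof borrows three ideas from economics: local utility functions \citep{machina1982}, the calibration argument of \citet{rabin2000} and its extension beyond expected utility \citep{safra2008}, and the spanning of payoffs by call options \citep{ross1976,breeden1978}. Its last step is the usual one-way bound for the index problem \citep{kremer1999}.

\subsection{Contributions}
Our results are summarized in Table~\ref{tab:comp}.
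\begin{enumerate}
\item We classify all risk measures by the space needed for polynomial regret (Theorem~\ref{thm:main}). The mean needs $\tilde{\cO}(SAH)$ bits. Every other risk measure needs $\tilde\Theta(S^2AH)$ bits or admits no polynomial regret bound.
\item We prove a space--regret trade-off at each fixed horizon (Theorem~\ref{thm:lb}). It also applies to risk measures that are tuned to $H$.
\item We give an algorithm showing that the exponent $2$ in the trade-off cannot be improved (Theorem~\ref{thm:rile}).
\end{enumerate}

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|l|}
\hline
Risk measure & Regret & Space & Source\\
\hline
mean & $\poly\cdot\sqrt K$ & $SAH$ & \citet{jin2018}\\
EntRM & $e^{\cO(|\beta|H)}\poly\cdot\sqrt K$ & $SAH$ & \citet{fei2021}\\
regular & $\poly\cdot K^{1-a}$ & $S^2AH$ & Proposition~\ref{prop:mb}\\
smooth OCE & $H^3(SH/M)^2K+\poly\cdot K^{2/3}$ & $M$ & Theorem~\ref{thm:rile}\\
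\hline
not the mean & $\poly\cdot K^{1-a}$ & $\Omega(S^2AH)$ & Theorem~\ref{thm:main}\\
regular, not the mean & $\Omega\big((SH/M)^2K/\poly(H)\big)$ & $M$ & Theorem~\ref{thm:lb}\\
\hline
\end{tabular}
\caption{Upper bounds (top) and lower bounds (bottom), omitting logarithms. Here $\poly$ is a polynomial in $S,A,H$, and OCE stands for optimized certainty equivalent. Regularity is defined in Section~\ref{sec:main}. The parameter ranges are given in the statements.}
\label{tab:comp}
\end{table}

\section{Preliminaries}
\subsection{Notations}
We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. The set of finitely supported laws on $\bR$ is $\sD$, and $\sD_H$ consists of those supported on $[0,H]$. For a finitely supported signed measure $\mu$, let $\mu[x]$ be its mass at $x$ and $\ip u\mu=\sum_xu(x)\mu[x]$. We write $\delta_x$ for a Dirac measure, $*$ for convolution, $\TV$ for total variation distance and $\preceq$ for first-order stochastic dominance. The letter $C$ denotes an absolute constant that may change between occurrences. We put $\iota=\log(2SAHK^2)$.

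\subsection{Risk Measure}
We use the axioms of \citet{liang2022}. A \emph{risk measure} is a map $\rho:\sD\to\bR$ with two properties:
\begin{itemize}
\item monotonicity \textbf{(M)}: $F\preceq G$ implies $\rho(F)\le\rho(G)$;
\item translation invariance \textbf{(TI)}: $\rho(\delta_x*F)=\rho(F)+x$.
\end{itemize}
Distribution invariance is built into the notation, and larger values are better. We normalize $\rho(\delta_0)=0$, so $\rho(F)$ lies between the extreme atoms of $F$. EntRM is $U_\beta(F)=\beta^{-1}\log\sum_xe^{\beta x}F[x]$.

\subsection{Episodic MDP}
A Markov decision process (MDP) has $S$ states, $A$ actions, horizon $H$, a fixed initial state $s_1$, unknown kernels $P_h(\cdot|s,a)$ and known deterministic rewards $r_h(s,a)\in[0,1]$. A policy $\pi$ maps the history of the current episode to an action. Policies are deterministic, except in Section~\ref{sec:rand}. Let $F^\pi$ be the law of the return $\sum_hr_h(s_h,a_h)$, and let $\rho^*=\max_\pi\rho(F^\pi)$. An algorithm that plays $\pi^1,\dots,\pi^K$ has
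\[
\Reg(K)=\sum_{k=1}^K\big(\rho^*-\rho(F^{\pi^k})\big).
\]
An algorithm may depend arbitrarily on $\rho,S,A,H,K$, the rewards and a random seed.

\begin{definition}
An algorithm has \emph{space} $M$ if it carries a string of $M$ bits from each episode to the next. The policy $\pi^k$ is a function of $k$, the seed and the current string. The next string is a function of these and of the trajectory of episode $k$.
\end{definition}

Computation, randomness and memory within an episode are free, which only strengthens a lower bound.

\begin{definition}
An algorithm, given for all $(S,A,H,K)$, is \emph{sample-efficient} if there are $a,b>0$ such that $\bE[\Reg(K)]\le b(SAH)^bK^{1-a}$ on every MDP.
\end{definition}

\subsection{Risk-neutral Model-free Learning Revisited}
\begin{fact}[Theorem 1 of \citealp{jin2018}]\label{fct:q}
For the mean, Q-learning with Hoeffding bonuses stores $\cO(SAH)$ numbers and has $\bE[\Reg(K)]\le C\sqrt{H^5SAK\iota}$.
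\end{fact}
Each number needs only $\cO(\iota)$ bits. The step sizes are at least $1/K$, so rounding every update up to a multiple of $K^{-2}$ amounts to raising the bonus by at most $1/K$. This preserves optimism and adds $\cO(H)$ to the regret.

\section{Space Complexity of Risk-sensitive Learning}\label{sec:main}
The classification uses the distributional optimism operator of \citet{keramati2020} and \citet{liang2022}. For $F\in\sD_H$, the law $\rO_pF$ is obtained by moving the lowest mass $\min\{p,1\}$ of $F$ to the point $H$. Its largest effect on $\rho$ is
\[
\omega_H(p)=\sup_{F\in\sD_H}\big(\rho(\rO_pF)-\rho(F)\big).
\]

\begin{lemma}\label{lem:mod}
If $F$ and $G$ are supported on a common interval of length $H$ and $\TV(F,G)\le p$, then $|\rho(F)-\rho(G)|\le\omega_H(p)$.
\end{lemma}
\begin{proof}
By \textbf{(TI)}, take the interval to be $[0,H]$. The two distribution functions differ by at most $p$, so $G\preceq\rO_pF$ and $F\preceq\rO_pG$. Now apply \textbf{(M)}.
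\end{proof}

\begin{definition}
A risk measure is \emph{regular} if there are $b>0$ and $\alpha\in(0,1]$ such that $\omega_H(p)\le bH^bp^\alpha$ for all integers $H\ge1$ and all $p>0$.
\end{definition}

The mean is regular. So are CVaR and every distortion risk measure with a H\"older distortion. EntRM with a fixed $\beta\ne0$ is not regular, since laws on $\{0,H\}$ give $\omega_H(p)\ge|\beta|^{-1}\log(1+p(e^{|\beta|H}-1))$ for $p\le1$.

\begin{theorem}[Trichotomy]\label{thm:main}
There is an absolute constant $c_0>0$ such that the following holds for every risk measure $\rho$.
\begin{enumerate}
\item[(i)] If $\rho$ is the mean, it has a sample-efficient algorithm with space $\cO(SAH\iota)$.
\item[(ii)] If $\rho$ is regular and is not the mean, it has a sample-efficient algorithm with space $\cO(S^2AH\iota)$. Conversely, for every sample-efficient algorithm there is a constant $d$ such that its space is at least $c_0S^2AH$ whenever
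\[
H\ge d,\qquad A\ge2,\qquad S\ge AH^{d},\qquad K\ge(SAH)^{d}.
\]
\item[(iii)] If $\rho$ is not regular, it has no sample-efficient algorithm, whatever the space.
\end{enumerate}
\end{theorem}

The proof is completed in Section~\ref{sec:pfmain}. Fixing $A$ and $H$, letting $S$ grow and taking $K$ polynomial in $S$ gives the following answer to our question.

\begin{corollary}
A risk measure has a sample-efficient algorithm with space $S^{2-\epsilon}\poly(A,H,\log K)$, for some $\epsilon>0$, if and only if it is the mean.
\end{corollary}

\begin{remark}
The lower bound holds even when $\rho$ has a finite sketch. Let $\rho(F)$ be the root $t$ of $\bE_{Z\sim F}[(Z-t)+(Z-t)^3]=0$. This risk measure is regular and is a function of three moments. Three numbers per step and state therefore evaluate any Markov policy exactly. Control still needs $\Omega(S^2AH)$ bits.
\end{remark}

\section{Learning with a Model}
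The upper bound in Theorem~\ref{thm:main}(ii) follows from standard optimism over models \citep{jaksch2010,bastani2022}. The algorithm stores the transition counts. Let $N_h^k(s,a)$ be the number of visits before episode $k$, and let $c_h^k(s,a)=\sqrt{2S\iota/\max\{N_h^k(s,a),1\}}$. Call a kernel \emph{plausible} if each visited row is within $c_h^k(s,a)$ of the empirical row in $\ell_1$. The algorithm maximizes $\rho$ of the return jointly over policies and plausible kernels, and plays the maximizing policy.

\begin{proposition}\label{prop:mb}
If $\omega_H(p)\le bH^bp^\alpha$ with $\alpha\in(0,1]$, this algorithm has space $\cO(S^2AH\iota)$ and
\[
\bE[\Reg(K)]\le H+bH^bK\big(3H\sqrt{2S^2A\iota/K}\big)^\alpha .
\]
\end{proposition}
\begin{proof}
The maximum exists because $\rho$ is continuous by Lemma~\ref{lem:mod}. An empirical law of $n$ samples on $S$ points has $\ell_1$ error above $\epsilon$ with probability at most $2^Se^{-n\epsilon^2/2}$ \citep{weissman2003}. By a union bound over $(h,s,a,n)$, the true kernel is always plausible with probability at least $1-1/K$. The complementary event contributes at most $H$.

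On the good event, couple the trajectories of $\pi^k$ under the true and the selected kernels. The two return laws are within total variation $d_k=\bE^{\pi^k}\sum_hc_h^k(s_h,a_h)$. By optimism and Lemma~\ref{lem:mod}, episode $k$ has regret at most $\omega_H(d_k)$. Summing over visits gives $\sum_k\bE d_k\le3H\sqrt{2S^2AK\iota}$, and Jensen's inequality finishes the proof.
\end{proof}

\section{Learning with a Compressed Representation}\label{sec:rile}
We next show what can be achieved below the model size. In this section $\rho$ is a \emph{smooth optimized certainty equivalent} \citep{bental2007},
\[
\rho(F)=\max_{b\in\bR}\big\{b+\bE_{Z\sim F}\,\upsilon(Z-b)\big\}.
\]
Here $\upsilon$ is concave and nondecreasing, $\upsilon(0)=0$, $\upsilon'(0)=1$, and $\upsilon'$ is $1$-Lipschitz. For $F\in\sD_H$ the maximum is attained in $[0,H]$. Hence $\omega_H(p)\le H(H+1)p$, and $\rho$ is regular. An example is the monotone mean--variance criterion, with $\upsilon(x)=x-x^2/2$ for $x\le1$ and $\upsilon(x)=1/2$ otherwise.

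\subsection{Envelope Representation}
As in \citet{bauerle2011}, values depend on a variable $x$, the accumulated reward minus $b$. We represent them by \emph{envelopes}
\[
f(x)=\max_{l\in\mathcal L}l(x)-x^2/2,
\]
where $\mathcal L$ is a compact family of lines. On $[-H,H]$ the function $\upsilon$ is an envelope with slopes in $[1-H,1+H]$, because $\upsilon(x)+x^2/2$ is convex. Envelopes are closed under averages, maxima and shifts. Replacing $f$ by $f(\cdot+r)$ lowers every slope by $r$. The following bound on approximating a convex function is classical \citep[see][]{rote1992}.

\begin{lemma}\label{lem:prune}
If all slopes lie in $[-2H,2H]$, then for every integer $m\ge1$ some $m+1$ or fewer of the lines give an envelope within $8H^2/m^2$ of $f$ on $[-H,H]$.
\end{lemma}
\begin{proof}
Let $\epsilon=8H^2/m^2$ and $x_0=-H$. Let $l_i$ be a maximal line at $x_i$, with slope $\sigma_i$. Let $x_{i+1}$ be the first point of $(x_i,H]$ at which the maximum exceeds $l_i$ by $\epsilon$, and stop if there is none. The difference $l_{i+1}-l_i$ is at most $0$ at $x_i$ and equals $\epsilon$ at $x_{i+1}$. So $(\sigma_{i+1}-\sigma_i)(x_{i+1}-x_i)\ge\epsilon$. After $j$ steps, the Cauchy--Schwarz inequality gives $j\sqrt\epsilon\le\sqrt{4H\cdot2H}$, that is, $j\le m$.
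\end{proof}

The projection $\Pi$ keeps these lines and rounds their coefficients toward zero to multiples of $m^{-2}$. Its error on $[-H,H]$ is at most $\epsilon_m=10H^2/m^2$.

We average a stream of envelopes by merge-and-reduce \citep{bentley1980}. Each arrival is projected and stored at level $0$. Two stored envelopes at level $j$ are replaced by the projection of their average, at level $j+1$. At the end we project the average of the stored envelopes, with weights proportional to $2^j$. For $N$ arrivals this \emph{streaming average} stores $\cO(\log 2N)$ envelopes and has error at most $(2+\log_2N)\epsilon_m$. An empty stream returns $-x^2/2$.

Algorithm~\ref{alg:rile}, Risk-sensitive Iteration with Line Envelopes (\texttt{RILE}), uses these operations. It collects data with indicator rewards, as in reward-free exploration \citep{jin2020}.

\begin{algorithm}[h]
\caption{\texttt{RILE}}\label{alg:rile}
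\begin{algorithmic}[1]
\State Input: $K$ and $m$. Set $n\gets\lceil K^{2/3}\rceil$ and $\hat V_{H+1}(s,\cdot)\gets\Pi\upsilon$ for all $s$.
\For{$h=H:1$ and each state $s$}
\For{each action $a$}
\State Run a fresh Q-learner for $n$ episodes with horizon $h$ and sole reward $\bI\{s_h=s\}$.
\State In these episodes play $a$ at step $h$, and play arbitrarily afterwards.
\State $\hat Q_h(s,a,\cdot)\gets$ streaming average of $\hat V_{h+1}(s_{h+1},\cdot+r_h(s,a))$ over the visits to $s$.
\EndFor
\State $\hat V_h(s,\cdot)\gets\Pi\max_a\hat Q_h(s,a,\cdot)$. Label each line by its action and erase $\hat Q_h(s,\cdot,\cdot)$.
\EndFor
\State $\hat b\gets\arg\max_{b\in[0,H]}\{b+\hat V_1(s_1,-b)\}$.
\State From now on play the label of a maximal line of $\hat V_h(s_h,\cdot)$ at $x_h=\sum_{i<h}r_i(s_i,a_i)-\hat b$.
\end{algorithmic}
\end{algorithm}

\subsection{Regret Upper Bound of \texttt{RILE}}
\begin{theorem}\label{thm:rile}
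For a smooth optimized certainty equivalent and any $m\ge1$, \texttt{RILE} has space $\tilde{\cO}(SAH+(SH+A)m)$ and
\[
\bE[\Reg(K)]\le C\,\frac{H^3\iota}{m^2}\,K+C\sqrt{S^3A^3H^{11}\iota}\;K^{2/3}.
\]
\end{theorem}
\begin{remark}\label{rem:tight}
If $A\le\min\{S,m\}$, the space is $M=\tilde{\cO}(SHm)$ and the first term is $\tilde{\cO}(H^3(SH/M)^2K)$. For $m\le SA$, this term dominates once $K$ exceeds a fixed polynomial in $S,A,H$.
\end{remark}
\begin{proof}
Averages, maxima and $\Pi$ do not increase the largest absolute slope or intercept, and there are $H$ shifts. So all slopes lie in $[-2H,2H]$ and all intercepts are $\cO(H^2)$. On $[-H,H]$ every envelope is thus $3H$-Lipschitz and bounded by $CH^2$, and a labelled line takes $\cO(\log(2AHm))$ bits. The algorithm holds one Q-learner and $\cO(SH+A+\iota)$ envelopes. This gives the space bound.

Fix $(h,s,a)$, and let $N$ be the number of visits to $s$ at step $h$ during its $n$ episodes. For $x\in[-H,h-1]$ we have
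\begin{equation}\label{eq:bell}
\Big|\hat Q_h(s,a,x)-\sum_{s'}P_h(s'|s,a)\hat V_{h+1}(s',x+r_h(s,a))\Big|\le C\iota\epsilon_m+e_h(s,a).
\end{equation}
Here $e_h(s,a)\le CH^2$ is the largest deviation of the exact sample average from its expectation, and $e_h(s,a)=CH^2$ if $N=0$. The function $\hat V_{h+1}$ is fixed before these episodes, and the Q-learner never uses $s_{h+1}$. Given $N$ and $\hat V_{h+1}$, the sampled next states are therefore independent with law $P_h(\cdot|s,a)$. Hoeffding's inequality on a grid of mesh $1/N$ gives $\bE[e_h(s,a)\mid N]\le CH^2\sqrt{\iota/N}$ for $N\ge1$.

Let $\mu_h(s)$ be the largest probability of $\{s_h=s\}$ under any policy. Then $n\mu_h(s)-N$ is the regret of the Q-learner plus a martingale with increments bounded by $1$. By Fact~\ref{fct:q}, $\bE(\mu_h(s)-N/n)^+\le C\sqrt{H^5SA\iota/n}$. Since $\mu_h(s)\le N/n+(\mu_h(s)-N/n)^+$, we obtain
\begin{equation}\label{eq:stat}
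\bE[\mu_h(s)e_h(s,a)]\le C\sqrt{H^9SA\iota/n}.
\end{equation}

We have $\hat V_h(s,x)\ge\hat Q_h(s,a,x)-\epsilon_m$ for every $a$. We also have $\hat V_h(s,x)\le\hat Q_h(s,a,x)+\epsilon_m$ when $a$ labels a maximal line. Put $e=CH\iota\epsilon_m+\sum_{h,s,a}\mu_h(s)e_h(s,a)$. Telescoping \eqref{eq:bell} along any policy $\pi$, and along the final policy $\hat\pi$, gives
\[
\bE_{Z\sim F^\pi}\upsilon(Z-b)\le\hat V_1(s_1,-b)+e\quad(b\in[0,H]),\qquad
\bE_{Z\sim F^{\hat\pi}}\upsilon(Z-\hat b)\ge\hat V_1(s_1,-\hat b)-e .
\]
So $\rho(F^{\hat\pi})\ge\rho^*-2e$. Exploration takes at most $SAHn$ episodes, each with regret at most $H$. The expected regret is at most $SAH^2n+2K\bE e$, and \eqref{eq:stat} gives the claim.
\end{proof}

\section{Regret Lower Bound}\label{sec:lb}
The lower bound concerns a single horizon. It assumes that $\rho$ differs from the mean on one gamble, and that $\rho$ is not exponentially sensitive at the scale of that gamble.

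\begin{assumption}\label{asp}
The horizon satisfies $H\ge12$, and there are $\gamma>0$, $w\in(0,H/200]$ and $p\in(0,1/2]$ such that:
\begin{enumerate}
\item[(a)] some $G\in\sD$ supported on an interval of length $w$ has $|\rho(G)-\mean(G)|\ge\gamma w$;
\item[(b)] $\omega_{H-1}(p)\le\gamma w/32$;
\item[(c)] with $L=\lfloor H/(200w)\rfloor$ and $\Lambda=L/p$, we have $\Lambda\le\exp(c_0\gamma L)$.
\end{enumerate}
\end{assumption}

\begin{theorem}[Space--regret trade-off]\label{thm:lb}
There are absolute constants $c_0,C_0>0$ such that the following holds under Assumption~\ref{asp}. Let $A\ge2$, $S\ge A\Lambda^{C_0}$, $SH\le M\le c_0S^2AH$ and $K\ge1$. For every algorithm with space $M$ there is an MDP on which
\[
\bE[\Reg(K)]\ge\frac{w}{\Lambda^{C_0}}\Big(\frac{SH}{M}\Big)^2K .
\]
\end{theorem}
\begin{remark}\label{rem:reg}
Let $\rho$ be regular and different from the mean. Then (a) holds with constants $\gamma$ and $w$, and (b) holds with $p=1/\poly(H)$. So Assumption~\ref{asp} holds for all large $H$, with $\Lambda\le\poly(H)$. By Remark~\ref{rem:tight}, the monotone mean--variance criterion shows that the exponent $2$ is optimal.
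\end{remark}

We first show that condition (b) is forced by learnability. Sections~\ref{sec:local}--\ref{sec:menu} then prepare the proof of Theorem~\ref{thm:lb}.

\subsection{Sensitivity to Rare Events}
The following is a standard two-point argument.
\begin{lemma}\label{lem:lecam}
Let $H\ge2$ and $\epsilon>0$. If $\omega_{H-1}(1/(2K))>2\epsilon$, then every algorithm has $\bE[\Reg(K)]\ge\epsilon K/4$ on some MDP with horizon $H$, two actions and $\lfloor H/\epsilon\rfloor+1$ states.
\end{lemma}
\begin{proof}
Take $F\in\sD_{H-1}$ with $\rho(\rO_{1/(2K)}F)-\rho(F)>2\epsilon$. Round the outcomes of both laws down to multiples of $\epsilon$. This gives $F'\preceq G'$ with $\rho(G')-\rho(F')>\epsilon$ and $\TV(F',G')\le1/(2K)$.

The first action selects one of these two laws. An outcome $i\epsilon$ leads to an absorbing state $i$, which pays $i\epsilon/(H-1)$ at each remaining step. Consider the two assignments of laws to actions. Their laws of the whole interaction are within total variation $1/2$. In each episode, the probabilities of choosing the worse action therefore sum to at least $1/2$. Averaging over the two assignments gives the bound.
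\end{proof}

\subsection{A Local Utility}\label{sec:local}
Suppose that Assumption~\ref{asp} holds. Until the MDP is built we measure returns and values of $\rho$ in units of $w$, so that $w=1$. We have $\gamma\le1$ and $\Lambda\ge2$. For small $c_0$, condition (c) gives $\gamma L\ge3$. Hence $L\ge3$, and $1/\gamma$, $L$ and $1/p$ are all at most $\Lambda$. By (b) and Lemma~\ref{lem:mod},
\begin{equation}\label{eq:stable}
|\rho(F)-\rho(F')|\le\gamma/32\quad\text{for all laws $F,F'$ on $[-8L,8L]$ with $\TV(F,F')\le p$.}
\end{equation}

Fix an integer $q\ge16/\gamma$. It will be chosen later, and it is important that the constants below do not depend on it. Let $\Gamma=q^{-1}\mathbb Z\cap[-8L,8L]$, and let $\nu$ be the uniform law on $\Gamma$. For signed measures on $\Gamma$ define
\[
\|\mu\|^2=\sum_{x\in\Gamma}\frac{\mu[x]^2}{\nu[x]},\qquad\text{so that}\qquad\sum_x|\mu[x]|\le\|\mu\|\le\max_x\frac{|\mu[x]|}{\nu[x]} .
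\]
Let $\chi$ be the uniform law on $\Gamma\cap[0,\gamma/16)$. Its atoms have mass at most $16/(\gamma q)$, and $|\Gamma|\le17Lq$. So every law on $\Gamma$ of the form $F*\chi$ satisfies
\begin{equation}\label{eq:dens}
F*\chi\le\kappa\nu,\qquad\kappa=272L/\gamma .
\end{equation}

Translate $G$ so that the midpoint of $\rho(G)$ and $\mean(G)$ is $0$. Then $\rho$ and the mean rank $G$ and $\delta_0$ in opposite ways, each by a margin of at least $\gamma/2$. Round both laws down to $\Gamma$ and convolve them with $\chi$. This moves every outcome by at most $\gamma/16$. In a suitable order, the resulting laws $G_0,G_1$ are supported on $[-2,2]$ and satisfy
\begin{equation}\label{eq:pair}
\mean(G_1)-\mean(G_0)\ge3\gamma/8,\qquad\rho(G_0)-\rho(G_1)\ge3\gamma/8 .
\end{equation}
This covers risk aversion and risk seeking at once. Put $D=G_1-G_0$.

The next lemma finds a law $X$ near which $\rho$ is bounded above by an expected utility that also prefers $G_0$ to $G_1$.

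\begin{lemma}[Local utility]\label{lem:local}
Let $\lambda=1088L/p^2$ and $\bar u=544\Lambda$. There is a function $u:\Gamma\to\bR$ with the following properties.
\begin{enumerate}
\item[(i)] On $\Gamma\cap[-4L,4L]$, the function $u$ is nondecreasing and $|u|\le\bar u$.
\item[(ii)] $\ip uD\le-\gamma/4$.
\item[(iii)] For every $\xi>0$ there is a law $X$ on $\Gamma$, with $X\ge(p/8)\nu$ on $[-4L,4L]$, such that every law $F$ on $\Gamma$ satisfies
\begin{equation}\label{eq:super}
\rho(F)\le\rho(X)+\ip u{F-X}+\lambda\|F-X\|^2+\xi .
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar\rho$ be the upper semicontinuous envelope of $\rho$ on the simplex of laws on $\Gamma$. For $t\in[0,1]$ put $F_t=(1-p/2)(G_0+tD)+(p/2)\nu$. Let $(Y,t)$ maximize
\[
\Phi(F,t)=\bar\rho(F)-\lambda\|F-F_t\|^2+\gamma t/4 .
\]
Comparison with $\Phi(F_0,0)$ gives $\lambda\|Y-F_t\|^2\le16L+1\le17L$, so $\|Y-F_t\|\le p/8$. Put $v(x)=(Y[x]-F_t[x])/\nu[x]$ and $u=2\lambda v$. Expanding $\Phi(F,t)\le\Phi(Y,t)$ gives
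\begin{equation}\label{eq:superY}
\bar\rho(F)\le\bar\rho(Y)+\ip u{F-Y}+\lambda\|F-Y\|^2 .
\end{equation}

\emph{Proof of (ii).} Suppose $t=1$. Then $\TV(Y,G_1)<p$, so \eqref{eq:stable} gives $\Phi(Y,1)\le\rho(G_1)+9\gamma/32$. But \eqref{eq:stable} and \eqref{eq:pair} give $\Phi(F_0,0)\ge\rho(G_0)-\gamma/32\ge\rho(G_1)+11\gamma/32$, a contradiction. Hence $t<1$, and the right derivative of $\Phi(Y,\cdot)$ at $t$ is nonpositive. This derivative is $(1-p/2)\ip uD+\gamma/4$.

\emph{Proof of (i).} Let $Y[x]>0$ and $y>x$. For small $s>0$ we have $\bar\rho(Y+s(\delta_y-\delta_x))\ge\bar\rho(Y)$, by applying \textbf{(M)} to the same transfer of mass in laws converging to $Y$. Letting $s\to0$ in \eqref{eq:superY} shows that
\begin{equation}\label{eq:mono}
Y[x]>0\ \text{and}\ y>x\quad\Longrightarrow\quad v(y)\ge v(x).
\end{equation}
Each of $[-8L,-4L]$ and $[4L,8L]$ has $\nu$-mass at least $1/4$, and $\sum_x\nu[x]v(x)^2\le(p/8)^2$. So these intervals contain grid points $x_-$ and $x_+$ with $|v(x_\pm)|\le p/4$. Since $F_t\ge(p/2)\nu$, we have $Y[x]\ge(p/4)\nu[x]$ whenever $v(x)\ge-p/4$. This applies at $x_-$, and then by \eqref{eq:mono} at every $x\ge x_-$. By \eqref{eq:mono} again, $v$ is nondecreasing on $[x_-,x_+]$. Thus $|u|\le\lambda p/2=\bar u$ there.

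\emph{Proof of (iii).} We have just shown that $Y\ge(p/4)\nu$ on $[-4L,4L]$. Choose laws $X\to Y$ with $\rho(X)\to\bar\rho(Y)$. Then $\rho(X)+\ip u{F-X}+\lambda\|F-X\|^2$ converges to the right side of \eqref{eq:superY}, uniformly in $F$. Any $X$ far enough along the sequence works.
\end{proof}

\subsection{Dependence on the Accumulated Reward}
We call the accumulated reward the \emph{wealth}. Let
\[
G_2=\delta_{-2L}*\chi,\qquad G_3=\delta_{2L}*\chi,\qquad D'=G_3-G_2,\qquad\ell=\gamma/(16\bar u).
\]
For a wealth $x\in\Gamma_0=\Gamma\cap[-L,L]$ define
\[
f(x)=\ip u{\delta_x*D},\qquad e(x)=\ip u{\delta_x*D'},\qquad t(x)=2+\frac{f(x)}{\ell\,e(x)} .
\]
These expressions involve $u$ only on $[-4L,4L]$. The ratio $f/e$ is the rate at which the local utility trades $D$ against the improvement $D'$. We call its rescaled version $t(x)$ the \emph{type} of $x$.

\begin{lemma}[Many types]\label{lem:types}
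We have $e\ge\gamma/4$ on $\Gamma_0$. There is an absolute constant $C_1$ such that $t(\Gamma_0)$ meets every closed subinterval of $[0,1]$ of length $\Lambda^{C_1}/q$.
\end{lemma}
\begin{proof}
Since $L\ge3$ and $u$ is nondecreasing, $e(x)\ge u(2)-u(-2)\ge|\ip uD|\ge\gamma/4$. Also $e\le2\bar u$ and $|f|\le2\bar u$. Shifting $\chi$ by one grid point changes it by at most $32/(\gamma q)$ in $\ell_1$. So $e$ and $f$ change by at most $64\bar u/(\gamma q)$ between neighboring grid points, and $t$ changes by at most $\Lambda^{C_1}/q$. By Lemma~\ref{lem:local}(ii), $t(0)\le2-\gamma/(8\ell\bar u)=0$. It remains to show that $t\ge1$ somewhere.

Suppose not. Then $f<-\ell\gamma/4$ throughout $\Gamma_0$. On $q^{-1}\mathbb Z$, let $\psi(x)=e^{-\gamma|x|/32}\,\bI\{|x|\le L\}$. Since $q^{-1}\sum_x\psi(x)\ge1$,
\begin{equation}\label{eq:cal}
q^{-1}\sum_{x\in\Gamma_0}\psi(x)f(x)\le-\ell\gamma/4 .
\end{equation}
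Put $\bar D(z)=D([z,\infty))$ and $du(y)=u(y)-u(y-1/q)$. The function $\bar D$ vanishes outside $(-2,2]$ and satisfies $|\bar D|\le1$. By \eqref{eq:pair}, $q^{-1}\sum_z\bar D(z)\ge3\gamma/8$. Summation by parts gives
\[
q^{-1}\sum_{x\in\Gamma_0}\psi(x)f(x)=\sum_{|y|\le L+2}du(y)\,\Psi(y),\qquad\Psi(y)=q^{-1}\sum_z\bar D(z)\psi(y-z).
\]
If $|y|\le L-2$ and $|z|\le2$, then $|\psi(y-z)/\psi(y)-1|\le e^{\gamma/16}-1\le\gamma/15$. For these $y$,
\[
\Psi(y)\ge\psi(y)\big(3\gamma/8-4\gamma/15\big)\ge0 .
\]
For the remaining $y$ we have $\Psi(y)\ge-4e^{-\gamma(L-4)/32}$. The increments $du(y)$ are nonnegative and sum to at most $2\bar u$. Hence the left side of \eqref{eq:cal} is at least $-8\bar ue^{-\gamma(L-4)/32}$. It follows that $e^{\gamma(L-4)/32}\le512\bar u^2/\gamma^2$, and so $e^{\gamma L}\le\Lambda^C$. This contradicts Assumption~\ref{asp}(c) when $c_0<1/C$.
\end{proof}

For $y\in[0,1]$ and $z\in[-1,0]$ define the lottery
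\[
\Xi_{y,z}=\tfrac14(G_0+G_1+G_2+G_3)+\tfrac14\big(yD+\ell(2y+z)D'\big).
\]
Since $\ell\le1/2$, it is a mixture of $G_0,\dots,G_3$, with weights that are affine in $(y,z)$. By the definition of $t$ and by \eqref{eq:dens}, for all $x\in\Gamma_0$,
\begin{align}
\ip u{\delta_x*(\Xi_{y,z}-\Xi_{y',z'})}&=\tfrac14\ell\,e(x)\big((y-y')\,t(x)+z-z'\big),\label{eq:lin}\\
\|\delta_x*(\Xi_{y,z}-\Xi_{y',z'})\|&\le\kappa\big(|y-y'|+|z-z'|\big).\label{eq:quad}
\end{align}
To first order, an agent of type $t$ therefore ranks these lotteries by $yt+z$.

\subsection{Encoding a Table in Two Decisions}\label{sec:menu}
Consider the following problem with two decisions. An action $a\in[A]$ leads to an \emph{option} $i\in\{0,\dots,n\}$, drawn from a law $P_a$. The agent may exercise the option, which gives $(y,z)=(1,-i/n)$, or decline it, which gives $(0,0)$. A \emph{plan} is a pair $(a,\cE)$, where $\cE$ is the set of exercised options. Its mean outcome is
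\[
(y,z)=\sum_{i\in\cE}P_a(i)\,(1,-i/n).
\]

\begin{lemma}[Encoding]\label{lem:menu}
Let $J,B\ge1$ be integers with $2B\le A$, and put $N=JB$ and $n=2J+1$. Let $\mathcal T\subset\bR$ meet every closed subinterval of $[0,1]$ of length $1/(18N)$. There are distinct types $t_{j,b}\in\mathcal T$, indexed by $(j,b)\in[J]\times[B]$, and for every $\theta\in\{0,1\}^{J\times B}$ there are laws $(P_a)_{a\in[A]}$, with the following property.

For $t=t_{j,b}$, let $(y^*,z^*)$ be the outcome of the reference plan
\[
a^*=2b-\theta_{j,b},\qquad\cE^*=\{i:i/n<t\}.
\]
For any plan $(a,\cE)$ with outcome $(y,z)$, the loss $g=(y^*-y)t+z^*-z$ satisfies
\[
g\ge\frac{\bI\{a\ne a^*\}}{2592N^2},\qquad|y-y^*|+|z-z^*|\le16\sqrt g .
\]
\end{lemma}
\begin{proof}
Let $I_j=[(2j-1)/n,\,2j/n]$. Cut the middle half of $I_j$ into $B$ cells of length $1/(2nB)\ge1/(6N)$. In cell $b$, choose $t_{j,b}\in\mathcal T$ in the first third, and let $t'_{j,b}$ be the point two thirds of the way along the cell. Each $t_{j,b}$ is at distance at least $1/(18N)$ from all the other chosen points.

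Assign to each action $a$ a point $\tau_{a,j}\in I_j$. Action $2b-\theta_{j,b}$ gets $t_{j,b}$, and the other action in $\{2b-1,2b\}$ gets $t'_{j,b}$. Actions $a>2B$ get $t'_{j,1}$. Define
\[
\varphi_a(t)=\tfrac12\big(t-\tfrac{2j-1}n\big)^2-\tfrac12(t-\tau_{a,j})^2\qquad(t\in I_j),
\]
which is affine on $I_j$. Set $\varphi_a=0$ outside $(0,1)$, and interpolate linearly on the remaining intervals. Then $|\varphi_a|\le1/(2n^2)$, so all slopes are at most $1/n$ in absolute value. Hence $\varphi_a(t)=\sum_{i=0}^nd_{a,i}(t-i/n)^+$ with $|d_{a,i}|\le2/n$ and $\sum_id_{a,i}=0$. Put
\[
P_a(i)=\frac1{n+1}+\frac{d_{a,i}}4\in[0,2/n].
\]
This is a probability vector. The function $Q_a(t)=\sum_iP_a(i)(t-i/n)^+$ equals $\varphi_a(t)/4$ plus a function that does not depend on $a$.

Fix $t=t_{j,b}$ and a plan $(a,\cE)$. Put $\sigma=|t-\tau_{a,j}|$ and $W=P_a(\cE\triangle\cE^*)$. The plan $(a,\cE^*)$ has $yt+z=Q_a(t)$ and $y=Q_a'(t)$. Moreover $Q_{a^*}(t)-Q_a(t)=\sigma^2/8$ and $|Q'_{a^*}(t)-Q'_a(t)|=\sigma/4$. Therefore
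\[
g=\frac{\sigma^2}8+\sum_{i\in\cE\triangle\cE^*}P_a(i)\,|t-i/n|,\qquad|y-y^*|\le\frac\sigma4+W .
\]
If $a\ne a^*$ then $\sigma\ge1/(18N)$, which proves the first claim.

Every point $i/n$ is at distance at least $1/(4n)$ from $t$. So for each $r>0$ at most $6rn$ of these points are within distance $r$ of $t$, and their $P_a$-mass is at most $12r$. Taking $r=W/24$ shows that the last sum is at least $W^2/48$. By the Cauchy--Schwarz inequality, $|y-y^*|\le\sqrt{(1/2+48)g}\le7\sqrt g$. Finally $|z-z^*|\le g+|y-y^*|$ and $g\le9/8$, which proves the second claim.
\end{proof}

The second inequality in Lemma~\ref{lem:menu} lets the linear term in \eqref{eq:super} dominate the quadratic term for all policies, uniformly in $N$.

\subsection{Proof of Theorem~\ref{thm:lb}}\label{sec:pflb}
\begin{proof}
\emph{Parameters.} Let $T=\lfloor H/6\rfloor$ and $S_0=\lfloor S/10\rfloor$. Then $5T+2\le H$ and $16Lw\le T$. Put $N_0=8M/(TS_0)\ge1$ and $\bar J=\lfloor S_0/2\rfloor-1$. Take $B=\lceil N_0/\bar J\rceil$, $J=\lceil N_0/B\rceil$ and $N=JB$. Since $M\le c_0S^2AH$, for small $c_0$ we have
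\[
2J+2\le S_0,\qquad2B\le A,\qquad N_0\le N\le3N_0\le CM/(SH).
\]
Let $q=\lceil\max\{16/\gamma,\,18N\Lambda^{C_1}\}\rceil$. Then $|\Gamma|\le N\Lambda^C\le SA\Lambda^C\le S_0^2$ for large $C_0$. By Lemma~\ref{lem:types}, Lemma~\ref{lem:menu} applies to $\mathcal T=t(\Gamma_0)$. Fix wealths $x_{j,b}\in\Gamma_0$ with $t(x_{j,b})=t_{j,b}$. Put
\[
\eta=\frac{\ell\gamma}{2^{13}\lambda\kappa^2},\qquad\Delta=\frac{\eta\ell\gamma}{32\cdot2592N^2}\ge\frac{1}{\Lambda^CN^2},
\]
and take $X$ from Lemma~\ref{lem:local}(iii) with $\xi=\Delta/8$.

\emph{Paying a prescribed law.} Any law on $\{0,1/q,\dots,16L\}$ can be paid in $2T$ steps with $S_0$ states and deterministic rewards. Write the outcome as $(i_1S_0+i_2)/q$ with $0\le i_1,i_2<S_0$. Draw $i_1$, and stay in state $i_1$ for $T$ steps, earning $i_1S_0/(qT)$ per step. Then draw $i_2$ from its conditional law, and stay in state $i_2$ for $T$ steps, earning $i_2/(qT)$ per step. In the original units these rewards are multiplied by $w$. They are at most $1$ at every state that such a law can use, and we truncate them at $1$ elsewhere. The law enters only through the transitions.

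\emph{The hard instances.} An \emph{entry} is a tuple $(h,s,j,b)$ with $2T+2\le h\le3T+1$, $s\in[S_0]$ and $(j,b)\in[J]\times[B]$. The set $\cI$ of entries has size $TS_0N\ge8M$. For $\theta\in\{0,1\}^{\cI}$, the MDP $\cM_\theta$ moves after step $1$ to a \emph{test branch} with probability $\eta$, and to a \emph{background branch} otherwise. The test branch proceeds as follows.
\begin{enumerate}
\item In steps $2,\dots,2T+1$ it pays $x_{j,b}+4L$, for a uniformly random pair $(j,b)$.
\item It stays in a waiting state until a uniformly random step $h\in\{2T+2,\dots,3T+1\}$. At that step it visits a uniformly random decision state $s\in[S_0]$.
\item There, action $a$ leads to an option state $i\sim P_a$. The laws $P_a$ are those of Lemma~\ref{lem:menu} for the table $\theta_{h,s,\cdot,\cdot}$. The process stays in state $i$ until step $3T+2$.
\item At step $3T+2$, action $1$ selects the lottery $\Xi_{1,-i/n}$ and every other action selects $\Xi_{0,0}$. The transition draws one of the components $G_0,\dots,G_3$. The next $2T$ steps pay its outcome plus $4L$.
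\end{enumerate}
All other rewards on this branch are zero, and all other actions have no effect. The reference policy $\pi_\theta$ reads $(j,b)$ from the history and follows the reference plan.

Let $Z_\theta$ be the law of the return minus $8L$ under $\pi_\theta$, conditional on the test branch. It is supported on $[-4L,4L]$, and $Z_\theta\le\kappa\nu$ by \eqref{eq:dens}. Since $\eta\kappa\le p/8$, the measure
\[
R_\theta=(X-\eta Z_\theta)/(1-\eta)
\]
is a law on $\Gamma$. The background branch pays a draw from $R_\theta$ plus $8L$, and then nothing. By \textbf{(TI)} we may subtract $8L$ from all returns. Then $F^{\pi_\theta}=X$, and so $\rho^*\ge\rho(X)$. The construction uses at most $8S_0+3\le S$ states, and its rewards do not depend on $\theta$.

\emph{Errors cost value.} Fix a policy $\pi$. For each entry, the history up to the decision state is determined by $\pi$ and the entry, and does not depend on $\theta$. So $\pi$ assigns a plan to each entry. Let $\err_\theta(\pi)$ be the fraction of entries at which its action differs from $2b-\theta_{h,s,j,b}$. Write $\bE_{\cI}$ for the average over entries, and let $\bar g=\bE_{\cI}\,g$ be the average loss. Since $\Xi_{y,z}$ is affine in $(y,z)$,
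\[
F^\pi-X=\eta\,\bE_{\cI}\big[\delta_{x_{j,b}}*(\Xi_{y,z}-\Xi_{y^*,z^*})\big].
\]
Use \eqref{eq:lin} with $e\ge\gamma/4$ and $g\ge0$. Then use \eqref{eq:quad} with Lemma~\ref{lem:menu} and Jensen's inequality. This gives
\[
\ip u{F^\pi-X}\le-\frac{\eta\ell\gamma}{16}\,\bar g,\qquad
\lambda\|F^\pi-X\|^2\le256\lambda\eta^2\kappa^2\bar g=\frac{\eta\ell\gamma}{32}\,\bar g .
\]
Lemma~\ref{lem:menu} also gives $\bar g\ge\err_\theta(\pi)/(2592N^2)$. Substituting in \eqref{eq:super}, we obtain
\begin{equation}\label{eq:gap}
\rho^*-\rho(F^\pi)\ge\Delta\big(\err_\theta(\pi)-1/8\big)\qquad\text{in }\cM_\theta .
\end{equation}

\emph{Small space forces errors.} Draw $\theta$ uniformly. Fix an episode $k$ and the seed. The policy $\pi^k$ belongs to a list of at most $2^M$ policies, and this list does not depend on $\theta$. For each fixed $\pi$, the quantity $1-\err_\theta(\pi)$ is an average of $|\cI|$ independent indicators, each with mean at most $1/2$. Hoeffding's maximal inequality gives
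\begin{equation}\label{eq:index}
\bE_\theta\max_{\pi\text{ in the list}}\big(1-\err_\theta(\pi)\big)\le\frac12+\sqrt{\frac{M\log2}{2|\cI|}}\le\frac34 .
\end{equation}
Thus $\bE\,\err_\theta(\pi^k)\ge1/4$ for every $k$. By \eqref{eq:gap}, the expected regret averaged over $\theta$ is at least $\Delta K/8$, and some $\theta$ attains this bound. Restoring the unit $w$ and using $N\le CM/(SH)$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pfmain}
\begin{proof}
Part (i) is Fact~\ref{fct:q}, and the upper bound in (ii) is Proposition~\ref{prop:mb}.

For the lower bound in (ii), Remark~\ref{rem:reg} gives Assumption~\ref{asp} with $\Lambda\le\poly(H)$ for all large $H$. Suppose that an algorithm has space less than $c_0S^2AH$ at some parameters in the stated range. Pad its memory to $M=\lfloor c_0S^2AH\rfloor$ bits. For large $d$, Theorem~\ref{thm:lb} applies and gives regret at least $K/(\poly(H)S^2A^2)$. This exceeds $b(SAH)^bK^{1-a}$ when $K\ge(SAH)^d$ and $d$ is large enough.

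For (iii), suppose that $\rho$ has a sample-efficient algorithm with constants $a\le1$ and $b$. Let $\epsilon=\omega_H(1/(2K))/3$, so that $\epsilon\le H/3$. If $\epsilon>0$, Lemma~\ref{lem:lecam} at horizon $H+1$ gives
\[
\epsilon K/4\le b\,(8H^2/\epsilon)^bK^{1-a}.
\]
Hence $\omega_H(1/(2K))\le b'H^2K^{-a/(b+1)}$ for a constant $b'$ and all $H,K$. Since $\omega_H$ is nondecreasing and bounded by $H$, the risk measure is regular.
\end{proof}

\section{Discussion}
\subsection{The Exponential Factor}
Theorem~\ref{thm:lb} also constrains risk measures that depend on the horizon. Suppose only that $H\ge12$ and that Assumption~\ref{asp}(a) holds with $w\le H/200$. Let $K_0$ be any positive integer with $2LK_0\le\exp(c_0\gamma L)$. According to whether (b) fails or holds for $p=1/(2K_0)$, one of the following is true.
\begin{itemize}
\item By Lemma~\ref{lem:lecam}, every algorithm loses $\gamma w/256$ per episode over $K_0$ episodes, on some MDP with $\cO(H/(\gamma w))$ states.
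\item Theorem~\ref{thm:lb} applies with $\Lambda=2LK_0$, and small space forces linear regret.
\end{itemize}
For example, let $\rho$ agree with $U_\beta$ on a fair coin with stakes $0$ and $1/|\beta|$, where $|\beta|H\ge200$. Then $w=1/|\beta|$ and $\gamma=\log\cosh(1/2)$, so $\gamma L$ has order $|\beta|H$. A factor exponential in $|\beta|H$, as in the bounds of \citet{fei2021} and \citet{liang2022}, therefore cannot be avoided in small space by changing the risk measure while keeping its value on this one gamble. This is consistent with the choice $|\beta|=\cO(1/H)$ suggested by \citet{liang2022}.

\subsection{Distributional Perspective}
Suppose an algorithm keeps $m$ numbers of logarithmic precision for each step, state and action. They may be atoms, quantiles, moments or learned features. For a regular risk measure other than the mean, Theorem~\ref{thm:lb} gives a loss per episode of at least $(Am)^{-2}/\poly(H)$ until $m$ has order $S$, up to logarithms. The proof never uses how the stored bits were obtained. The bound therefore also holds with a simulator, and for a planner that knows the MDP but must output an $M$-bit description of its policy.

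The same instances bound the memory of the policy itself. An \emph{$m$-state policy} has an internal state in $[m]$. Its action and its next internal state are functions of the step, the current state and the internal state. Markov policies are the case $m=1$.

\begin{proposition}\label{prop:fsc}
Under Assumption~\ref{asp}, for every $m\ge1$ there is an MDP with horizon $H$, two actions and at most $m\Lambda^C$ states on which every $m$-state policy has $\rho^*-\rho(F^\pi)\ge w\Lambda^{-C}m^{-2}$.
\end{proposition}
\begin{proof}
Use the construction of Section~\ref{sec:pflb} with $B=1$ and $J=N=16m$. Take the least $S_0$ with $S_0\ge2J+2$ and $S_0^2\ge|\Gamma|$, and $S=10S_0$. The actions at the decision states are determined by two maps. One sends the wealth to the internal state at step $2T+2$. The other sends that internal state and $(h,s)$ to an action. The binary logarithm of the number of such pairs is at most $N\log_2m+mTS_0\le|\cI|/8$. By \eqref{eq:index}, for some $\theta$ every $m$-state policy has $\err_\theta\ge1/4$. Now apply \eqref{eq:gap}.
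\end{proof}

\subsection{Randomized Policies}\label{sec:rand}
One may instead allow randomized policies and include their randomness in $F^\pi$. Such a policy is a mixture of deterministic ones. Including the mixture in the average $\bE_{\cI}$ leaves \eqref{eq:gap} unchanged, and the indicators in \eqref{eq:index} become independent variables in $[0,1]$. So Theorem~\ref{thm:lb} and Proposition~\ref{prop:fsc} remain true. Proposition~\ref{prop:mb} also holds, with the maximum taken over randomized policies.

Under this convention, Theorem~\ref{thm:main}(iii) needs an extra hypothesis, because the uniformly random policy maximizes the essential supremum without learning. It suffices that $\rho$ be continuous along mixtures of two laws. To see this, take $F'\preceq G'$ from the proof of Lemma~\ref{lem:lecam} and put $F_j=F'+2^{-j}(G'-F')$. Offer the laws $F'$ and $F_j$ for $2^jK$ episodes. Every policy gives weight at most $1/2$ to one of the actions, and loses at least $\rho(F_j)-\rho(F_{j+1})$ if that action is the better one. The two-point argument and sample efficiency give
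\[
\rho(F_j)-\rho(F_{j+1})\le\poly(H,1/\epsilon)\,(2^jK)^{-a}.
\]
Summing over $j\ge0$ yields $\epsilon\le\poly(H,1/\epsilon)K^{-a}$, and regularity follows as before.

\section{Closing Remarks}
We have shown that the mean is the only risk measure that can be learned with polynomial regret in less space than a model. Below the model size, every other regular risk measure suffers linear regret with slope at least $(SH/M)^2/\poly(H)$, and this dependence on $M$ is attained.

Several questions remain. Our lower bound requires $S\ge A\cdot\poly(H)$, and we have not optimized the powers of $H$. The statistical term of \texttt{RILE} has order $K^{2/3}$, and we do not know whether $\sqrt K$ is possible in the same space. Finally, a nonsmooth risk measure such as CVaR may lose more than the universal rate $M^{-2}$, and we have not determined its exact rate.

\appendix
\section{Table of Notation}
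\begin{center}
\begin{tabular}{ll}
\hline
Symbol & Explanation\\
\hline
$S,A,H,K$ & numbers of states, actions, steps and episodes\\
$M$ & bits carried between episodes\\
$\rO_p$, $\omega_H(p)$ & optimism operator and its largest effect on $\rho$\\
$\Pi$, $\epsilon_m$ & projection onto $m+1$ lines and its error\\
$w$, $\gamma w$ & width of a gamble, and a lower bound on $|\rho-\mean|$ for it\\
$L$, $\Lambda$ & $\lfloor H/(200w)\rfloor$ and $L/p$\\
$\Gamma$, $\nu$, $\chi$ & grid, its uniform law, and the smoothing noise\\
$X$, $u$, $\lambda$ & reference law, local utility and curvature bound\\
$t(x)$, $\Xi_{y,z}$ & type of the wealth $x$, and the terminal lotteries\\
$N$, $\cI$, $\theta$ & number of wealth levels, set of entries and hidden table\\
\hline
\end{tabular}
\end{center}

\end{document}
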